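# Sparse Primal-Dual Optimization from Few Rows and Columns

Claude

*Autonomous unpublished manuscript*

## Abstract

We study strongly convex-concave bilinear problems whose primal solution has $s$ nonzeros and whose dual solution has $k$, such as an SVM with $s$ active features and $k$ support vectors. We give a linearly convergent algorithm that, even if run forever, reads only $O(s+k+\Gamma^2\log(n+d))$ rows and columns of the $n\times d$ data matrix in expectation. Here $\Gamma^2$ is $sk$ times an entrywise condition number. Sparsity is assumed at the solution only, with no margin or incoherence condition. For sparse SVMs this yields a high-accuracy solver that runs in sublinear time. Over a wide range of parameters, we prove that the number of rows and columns is optimal up to a constant factor among algorithms making polynomially many proximal calls. We also exhibit problems that a nearly linear number of entries determine, but on which every such algorithm must read a nearly quadratic number.

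## 1 Introduction

This paper concerns the saddle-point problem

$$\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^n}\ \mathcal L(x,y)=g(x)+y^\top Ax-h(y),\tag{1}$$

which includes regularized and constrained empirical risk minimization (ERM). Often both parts of the solution $(x^*,y^*)$ are sparse. An $\ell_1$ constraint selects $s$ features, and a hinge-type loss selects $k$ examples. Checking such a solution takes only $s$ columns and $k$ rows of $A$. We ask how many it takes to find it.

Lei, Zhuo, Caramanis, Dhillon and Dimakis [1] proposed to update only a few primal and dual coordinates per iteration, so that running time depends on the structure of the solution. Their analysis needs every primal best response along the trajectory to be sparse. One would like a method that (1) assumes sparsity of the solution alone, (2) converges linearly while leaving most of $A$ unread, and (3) reads as little as any efficient method can.

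Let $g$ and $h$ be $\mu$- and $\gamma$-strongly convex, let $|A_{ij}|\le M$, and put

$$N=n+d,\qquad \Gamma^2=\frac{skM^2}{\mu\gamma}.$$

We call a row or column of $A$ a *line*. We prove three results.

- **An algorithm** (Theorem 4.2). It converges linearly and reads $O(s+k+\Gamma^2\log N)$ lines in total, independently of the accuracy. For sparse SVMs its running time is $\tilde O((ns+dk+N\Gamma^2)\log\frac1\epsilon)$.
- **A matching lower bound** (Theorem 4.4). In high dimension, and for $\Gamma^2$ up to about $sk\min\{s,k\}$, constant relative accuracy already requires $\Omega(\Gamma^2\log N)$ lines. Thus partial updates cannot be accelerated from $\Gamma^2$ to $\Gamma$, and the product $sk$ cannot be replaced by $s+k$.
- **A gap between information and computation** (Theorem 4.5). Exhaustive search over supports needs no dependence on $\Gamma$. With polynomially many proximal calls, a polynomial dependence on $\Gamma$ is unavoidable, even for an SVM with one support vector.

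The lower bounds are unconditional and treat the regularizers as black boxes.

## 2 Related Work

Block Frank-Wolfe [3] converges linearly with sparse or low-rank updates, but it uses full gradients. Garber [4] proves lower bounds for the weak proximal oracles behind this approach. The greedy primal-dual methods of [1, 2] maintain $Ax$ and $A^\top y$ under partial updates, with guarantees that involve sparsity along the trajectory. Accelerated variance reduction [5, 6] and doubly sparse screening [7] read the whole matrix.

Row and column sampling solves matrix games from $\tilde O(1/\epsilon^2)$ lines [8, 9]. Its variance-reduced versions [10, 11] improve the dependence on $\epsilon$ by using full matrix products. In sparse stochastic minimization, restarted mirror descent converges linearly down to the noise level, with fresh samples in every stage [12, 13].

Our algorithm borrows sampling from the difference [10], restarts with sparsification [13], $p$-norm updates [14], a squared $\ell_1$ proximal step [15], and the proximal-extragradient pattern [16]. The new ingredients are a penalty that pays for each unfamiliar line and an amortization of that penalty over all scales of accuracy.

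A separate literature treats exact solutions of games. A strict pure saddle point can be found in linear time [18]. Maiti, Boczar, Jamieson and Ratliff [17] find equilibria with supports of size $k$ from $\tilde O(nk^5)$ entries, using a matrix indexed by all possible supports. For problem (1), Theorem 4.5 shows that a search of exponential size is necessary for any guarantee of this kind.

Our lower bounds combine a biased-coin construction, of the type behind the $\log n/\epsilon^2$ bounds for games [19], with a hidden-set construction in the style of [20]. The difficulty is that noise in the matrix ordinarily destroys exact sparsity.

## 3 Setup

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and $z_S$ for the restriction of $z$ to a set $S$. Accuracy is measured by

$$\mathcal E(x,y)=\mu\|x-x^*\|^2+\gamma\|y-y^*\|^2,\qquad \mathcal G(x,y)=\mathcal L(x,y^*)-\mathcal L(x^*,y).$$

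Strong convexity gives $\mathcal E\le2\mathcal G$.

In a *proximal call*, the algorithm submits a closed convex function $\phi$ that is finite somewhere on $\operatorname{dom}g\times\operatorname{dom}h$. It receives the minimizer of $g(x)+h(y)+\phi(x,y)$, together with the values and subdifferentials of $g$ and $h$ there. This covers first-order, Euclidean proximal and Bregman proximal oracles. Running times count real arithmetic operations, including powers.

### 3.2 A Theoretical Vignette

Two examples show what any method for this problem needs.

**Primal sparsity is not enough.** Take ERM with loss $\frac12(z-1)^2$ and regularizer $\frac12\|x\|^2$. Let $A$ have a single nonzero entry $A_{ij}=1$ at an unknown position. Then $x^*=e_j/(n+1)$, every primal best response is 1-sparse, and the condition number $\kappa$ of [1] is 1. Objective error $1/(8(n+1)^2)$ identifies $j$, which takes $\Omega(nd)$ probes of a dense array. So the bound $O(s(n+\kappa)\log\frac1\epsilon)$ stated in [1] needs a further hypothesis in this model. Ours is dual sparsity.

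**Randomization is necessary.** Let $n=d$, and let $g$ and $h$ equal $\frac12\|\cdot\|^2$ on the simplex. The pair $(e_j,e_i)$ solves (1) if $A_{ij}=0$, the rest of row $i$ is $+1$, and the rest of column $j$ is $-1$. An adversary fills the undecided entries of each requested row with $-1$, and those of each requested column with $+1$. Any unread row and column can still be made the solution. A deterministic method therefore needs $n-1$ lines, although $s=k=\Gamma=1$.

Sampling escapes the second example. If a sparse *anchor* has error $\mathcal E\le\Delta$, the solution is within $\ell_1$ distances of order $\sqrt{s\Delta/\mu}$ and $\sqrt{k\Delta/\gamma}$. On that region the bilinear term in the displacements has size $O(\Gamma\Delta)$. This suggests that $O(\Gamma^2\log N)$ sampled lines halve the error.

Repeating this would read new lines at every scale. However, each coordinate of the solution has to be discovered only once, at the scale of its own magnitude. The algorithm below pays for new lines only in proportion to such coordinates.

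## 4 Methodology

### 4.1 Primal-Dual Formulation

**Assumption 4.1.**

- The functions $g,h$ are closed, proper, and $\mu$- and $\gamma$-strongly convex.
- $|A_{ij}|\le M$, $\|x^*\|_0\le s$ and $\|y^*\|_0\le k$.
- The numbers $\mu,\gamma,M>0$, the integers $s,k\ge1$, and a positive bound $\Delta_0\ge\mathcal E(0,0)$ are known.

Consider ERM with convex $\beta$-smooth losses,

$$P(x)=\frac1n\sum_{i=1}^nf_i(a_i^\top x)+g(x),\tag{2}$$

with any constraint included in $g$. It has the form (1) with $h(y)=\frac1n\sum_if_i^*(ny_i)$ and $\gamma=n/\beta$. Since $y_i^*=f_i'(a_i^\top x^*)/n$, the parameter $k$ counts support vectors.

Epoch $\ell$ of the algorithm works in coordinates centered at an anchor $(x^\ell,y^\ell)$. Set

$$\Delta_\ell=4^{-\ell}\Delta_0,\qquad r_x=\sqrt{s\Delta_\ell/\mu},\qquad r_y=\sqrt{k\Delta_\ell/\gamma},$$

and identify $z=(u,v)\in\mathbb R^N$ with $(x,y)=(x^\ell+r_xu,\ y^\ell+r_yv)$. Define

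$$G(z)=\frac{g(x)+\langle A^\top y^\ell,x\rangle+h(y)-\langle Ax^\ell,y\rangle}{\Delta_\ell},\qquad Bz=\sqrt{\frac{sk}{\mu\gamma}}\,(A^\top v,\,-Au).$$

The matrix $B$ is skew-symmetric, and its entries are at most $\Gamma$ in magnitude. Each of its columns is computed from one line of $A$.

### 4.2 Anchored Primal-Dual Sampling

Let $S\subseteq[N]$ be the support of the anchor, and put

$$m(z)=\|z_{S^c}\|_1,\qquad \Pi(z)=m(z)+m(z)^2.$$

We estimate $z$ by a vector $\hat z$ that is the sum of two independent terms.

- The first equals $\|z_S\|_1\operatorname{sign}(z_j)e_j$ with probability $|z_j|/\|z_S\|_1$ for $j\in S$. It is zero if $z_S=0$.
- The second equals $(1+m(z))\operatorname{sign}(z_j)e_j$ with probability $|z_j|/(1+m(z))$ for $j\notin S$. It is zero with the remaining probability.

Then

$$\mathbb E\hat z=z,\qquad \mathbb E\|\hat z\|_1^2\le2\|z_S\|_1^2+2\Pi(z),\qquad \Pr[\hat z_{S^c}\ne0]\le\Pi(z).\tag{3}$$

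So the convex penalty $\Pi$ bounds both the variance from outside the anchor and the probability of reading a line there.

Let $q=\max\{2,\log_2N\}$ and $\Phi=\frac12\|\cdot\|_q^2$. We use the following parameters, with no attempt to optimize constants:

$$\lambda=10^{-3},\qquad\Lambda=4\Gamma^2/\lambda,\qquad\eta=1/(8q\Lambda),\qquad T=\lceil8q\Lambda/\lambda\rceil.$$

**Algorithm 1.** Start from $(x^0,y^0)=0$. For $\ell=0,1,2,\dots$:

1. Compute $Ax^\ell$ and $A^\top y^\ell$.
2. For $t=1,\dots,T$:
   - Set $w_t=\nabla\Phi\big(-\eta\sum_{t'<t}p_{t'}\big)$.
   - Compute
   $$z_t=\arg\min_z\ G(z)+\lambda\Pi(z)+\tfrac\Lambda2\|z-w_t\|_1^2,\tag{4}$$
   and a vector $\xi_t\in\partial(G+\lambda\Pi)(z_t)$ such that $-\xi_t$ is a subgradient of the last term at $z_t$.
   - Sample $\hat z_t$ and set $p_t=\xi_t+B\hat z_t$.
3. Output the pair $(\bar x^\ell,\bar y^\ell)$ that corresponds to $\frac1T\sum_tz_t$.
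4. Let $x^{\ell+1}$ keep the entries of $\bar x^\ell$ of magnitude at least $r_x/s$, or the $s$ largest of them if there are more than $s$. Form $y^{\ell+1}$ in the same way, with $r_y/k$ and $k$.

### 4.3 Theoretical Analysis

Write $|z|^2=s\|u\|^2+k\|v\|^2$, and let $z^*$ be the solution in the coordinates of epoch $\ell$. We track the potential

$$\Psi_\ell=2|z_S^*|^2+\Pi(z^*).$$

**Inner progress:** An epoch reaches expected gap $2\lambda\Psi_\ell\Delta_\ell$. It reads at most $4T\Psi_\ell$ lines outside the anchor in expectation (Lemma A.1).

**Anchor progress:** Rounding gives $\mathbb E\Psi_{\ell+1}\le\frac12\mathbb E\Psi_\ell+34\sigma_\ell$. Here $\sigma_\ell$ is the normalized mass of solution coordinates that are still too small to detect (Lemma A.2).

**Overall progress:** Each coordinate contributes a geometric series to $\sum_\ell\sigma_\ell$. Hence $\sum_\ell\mathbb E\Psi_\ell$ is at most an absolute constant, however the magnitudes in the solution are spread.

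**Theorem 4.2.** *Under Assumption 4.1, Algorithm 1 has the following properties.*

1. *$\mathbb E\,\mathcal G(\bar x^\ell,\bar y^\ell)\le2\cdot4^{-\ell}\Delta_0$ for every $\ell$.*
2. *An epoch takes $T=O(1+\Gamma^2\log N)$ proximal steps (4) and $O(ns+dk+NT)$ further operations.*
3. *Over the entire infinite run, the expected number of distinct columns read is $O(s+\Gamma^2\log N)$. For rows it is $O(k+\Gamma^2\log N)$.*
4. *Almost surely, all but finitely many anchors have exactly the supports of $x^*$ and $y^*$.*

For the SVM problems of [1], step (4) takes linear time. Let $R=\max_i\|a_i\|^2$, $\kappa=\beta R/\mu$ and $M=\max_{ij}|A_{ij}|$.

**Corollary 4.3.** *Consider (2) with the smooth hinge loss and $g=\frac\mu2\|x\|^2$, optionally with an $\ell_1$ penalty and an $\ell_1$ constraint. Expected objective error $\epsilon\le1/2$ is reached in time*

$$O\Big(\big(ns+dk+N\Gamma^2\log N\big)\log\frac{1+\kappa}\epsilon\Big),\qquad \Gamma^2=\frac{sk\kappa}n\cdot\frac{M^2}R\le\frac{sk\kappa}n.$$

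*If $M^2=O(R/d)$ and $k\le d$, this is $\tilde O\big((s(n+\kappa)+dk)\log\frac1\epsilon\big)$.*

Up to logarithms, the time is sublinear in $nd$ whenever $s\ll d$, $k\ll n$ and $\Gamma^2\ll\min\{n,d\}$.

| Method | Time | Entries read |
|---|---|---|
| Accelerated variance reduction [5, 6] | $(nd+d\sqrt{n\kappa})\log\frac1\epsilon$ | $nd$ |
| Sampling for normalized games [8, 9] | $N/\epsilon^2$ | $N/\epsilon^2$ |
| Support search for games [17] | $N^{O(s+k)}$ | $N(s+k)^5$ |
| Algorithm 1 | $(ns+dk+N\Gamma^2)\log\frac1\epsilon$ | $ns+dk+N\Gamma^2$ |

*Table 1: Costs, with logarithms in $N$ and $\kappa$ omitted.*

### 4.4 Lower Bounds

The algorithms below may be randomized and adaptive, and they may perform unlimited computation between queries.

**Theorem 4.4.** *Let $n=d$, $\Gamma\ge10$ and $s,k,\Gamma\le n^{1/10}$. Let $b$ be an integer with*

$$1\le b\le\frac{\min\{s,k\}}5,\qquad \Gamma^2\le\frac{sk\min\{s,k\}}{4b^2\ln n}.$$

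*There is a distribution on instances satisfying Assumption 4.1 with these parameters for which the following holds. An algorithm that reads at most $10^{-5}\Gamma^2\ln n$ lines and makes at most $n^{b/4}$ proximal calls achieves $\mathcal E\le\mathcal E(0,0)/16$ with probability $o(1)$ as $n\to\infty$.*

By Markov's inequality, a constant number of epochs of Algorithm 1 reach this accuracy with probability $0.9$ within a fixed budget of $O(s+k+\Gamma^2\log n)$ lines. In the range of Theorem 4.4, once $\Gamma^2\ln n\ge s+k$, the optimal number of lines is therefore

$$\Theta(\Gamma^2\log n).$$

A constant $b$ accommodates any fixed polynomial number of proximal calls.

The next bound applies to ERM itself. It allows single entries to be read, and it allows much larger $\Gamma$.

**Theorem 4.5.** *Let $s\ge400$ and $8\le\Gamma\le d/(8s)$. There is a distribution on problems (2) with the smooth hinge loss, $k=1$ and these parameters for which the following holds. An algorithm that reads at most $n\Gamma/100$ entries and makes at most $e^{s/20}$ proximal calls achieves $\|x-x^*\|^2\le\|x^*\|^2/8$ with probability at most $1/10$.*

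The limit on proximal calls is essential, as an adaptation of [17] shows.

**Proposition 4.6.** *Suppose that $h$ and $\operatorname{dom}g$ are known. For any $\Gamma$, the exact solution can be found with high probability from $O((s+k)^3\log^2N)$ lines and $N^{O(s+k)}$ proximal calls.*

For example, take $n=d$, $s=\lceil\ln^2n\rceil$ and $\Gamma=n/(8s)$ in Theorem 4.5. Then $n\operatorname{polylog}n$ entries suffice to find the solution. Yet every algorithm with polynomially many proximal calls must read $\Omega(n^2/\log^2n)$ entries.

## 5 Conclusion

Sparsity of the primal and dual solutions alone permits linear convergence from a number of lines that does not grow with the accuracy. In the range of Theorem 4.4, this number is optimal up to a constant factor once $\Gamma^2\log n\ge s+k$.

Both lower bounds use nonseparable black-box regularizers, and Theorem 4.4 counts whole lines. They do not rule out better algorithms for a fixed separable objective such as the elastic-net SVM. For entrywise access, or for $\Gamma^2\gg sk\min\{s,k\}$, our bounds leave the exponent of $\Gamma$ between 1 and 2. The work is theoretical, and we make no claim about practical performance.

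## A Proofs

### A.1 Notation and Simple Facts

Within an epoch, $G$ is 1-strongly convex in the norm $|\cdot|$. Direct substitution gives $|z-z^*|^2=\mathcal E(x,y)/\Delta_\ell$ and

$$D(z):=G(z)-G(z^*)+\langle Bz^*,z-z^*\rangle=\mathcal G(x,y)/\Delta_\ell.$$

The set $S$ has at most $s$ primal and $k$ dual indices. By Cauchy–Schwarz,

$$\|z_S\|_1^2\le2|z_S|^2.\tag{5}$$

We use the standard fact that $\Phi$ is $(q-1)$-smooth in $\|\cdot\|_q$ for $q\ge2$. Also $\|p\|_\infty\le\|p\|_q\le2\|p\|_\infty$.

Let $\bar p=-\eta\sum_tp_t$. Summing the smoothness inequality over $t$ gives

$$\Phi(\bar p)\le-\eta\sum_t\langle p_t,w_t\rangle+2q\eta^2\sum_t\|p_t\|_\infty^2.$$

On the other hand, $\Phi(\bar p)\ge\frac12\|\bar p\|_\infty^2\ge\langle\bar p,z^*\rangle-\frac12\|z^*\|_1^2$. Therefore

$$\sum_t\langle p_t,w_t-z^*\rangle\le\frac{\|z^*\|_1^2}{2\eta}+2q\eta\sum_t\|p_t\|_\infty^2.\tag{6}$$

### A.2 Inner Progress

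**Lemma A.1.** *Conditionally on the anchor,*

$$\frac1T\sum_t\mathbb E\Big[D(z_t)+\frac\lambda2\Pi(z_t)\Big]\le2\lambda\Psi_\ell.$$

*Proof.* Let $\mathbb E_t$ denote expectation over $\hat z_t$ given the past. Put $\rho_t=\|z_t-w_t\|_1$ and $V_t=\mathbb E_t\|\hat z_t\|_1^2$. Jensen's inequality gives $V_t\ge\|z_t\|_1^2$.

The vector $\xi_t$ exists by the optimality condition for (4). It satisfies $\|\xi_t\|_\infty\le\Lambda\rho_t$ and $\langle\xi_t,w_t-z_t\rangle=\Lambda\rho_t^2$. Hence

$$\langle\xi_t+Bz_t,w_t-z_t\rangle\ge\Lambda\rho_t^2-\Gamma\|z_t\|_1\rho_t\ge\frac\Lambda2\rho_t^2-\frac{\Gamma^2}{2\Lambda}V_t.$$

Strong convexity of $G+\lambda\Pi$ and skew-symmetry of $B$ give

$$\langle\xi_t+Bz_t,z_t-z^*\rangle\ge D(z_t)+\tfrac12|z_t-z^*|^2+\lambda\Pi(z_t)-\lambda\Pi(z^*).$$

The two left-hand sides add up to $\mathbb E_t\langle p_t,w_t-z^*\rangle$. Moreover,

$$2q\eta\,\mathbb E_t\|p_t\|_\infty^2\le\frac{2\Lambda^2\rho_t^2+2\Gamma^2V_t}{4\Lambda}=\frac\Lambda2\rho_t^2+\frac{\Gamma^2}{2\Lambda}V_t.$$

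Substitute these three bounds into (6). The terms in $\rho_t$ cancel. Since $\Gamma^2/\Lambda=\lambda/4$ and $1/(2\eta T)\le\lambda/2$, we obtain

$$\frac1T\sum_t\mathbb E\Big[D(z_t)+\tfrac12|z_t-z^*|^2+\lambda\Pi(z_t)-\tfrac\lambda4V_t\Big]\le\lambda\Pi(z^*)+\tfrac\lambda2\|z^*\|_1^2.$$

By (3) and (5),

$$V_t\le8|z_t-z^*|^2+8|z^*_S|^2+2\Pi(z_t),\qquad\|z^*\|_1^2\le4|z_S^*|^2+2\Pi(z^*).$$

Inserting these and using $2\lambda\le\frac12$ proves the lemma. ∎

### A.3 Anchor Progress

Let $a_\ell=\mathcal E(\bar x^\ell,\bar y^\ell)/\Delta_\ell$. With the radii of epoch $\ell$, define the deterministic quantity

$$\sigma_\ell=\sum_{j:\,|x_j^*|\le2r_x/s}\frac{|x_j^*|}{r_x}+\sum_{i:\,|y_i^*|\le2r_y/k}\frac{|y_i^*|}{r_y}.$$

Each primal term is at most $2/s$, and it doubles from one epoch to the next until it leaves the sum. The same holds for dual terms with $2/k$. Thus

$$\sigma_\ell\le4,\qquad\sum_\ell\sigma_\ell\le8.\tag{7}$$

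**Lemma A.2.** *We have $\Psi_{\ell+1}\le76a_\ell+34\sigma_\ell$. The new anchor has at most $sa_\ell$ primal indices and $ka_\ell$ dual indices outside the support of the solution.*

*Proof.* Put $\omega=\bar x^\ell-x^*$ and $\vartheta=r_x/s$. The primal part of $a_\ell$ is $a_x=\|\omega\|^2/(s\vartheta^2)$. A kept index outside $\operatorname{supp}x^*$ has $|\omega_j|\ge\vartheta$, so there are at most $sa_x$ such indices.

Let $H$ be the set of discarded indices with $|x^*_j|>2\vartheta$. There are two cases for $j\in H$.

- If $|\bar x^\ell_j|<\vartheta$, then $|x_j^*|\le2|\omega_j|$.
- Otherwise exactly $s$ indices were kept. At least as many kept indices then lie outside $\operatorname{supp}x^*$ as discarded ones lie inside it. We can therefore match each such $j$ to its own kept index $j'\notin\operatorname{supp}x^*$. Since $|\bar x^\ell_j|\le|\bar x^\ell_{j'}|=|\omega_{j'}|$, we get $|x_j^*|\le|\omega_j|+|\omega_{j'}|$.

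It follows that $\|x_H^*\|^2\le4\|\omega\|^2$.

Let $\alpha_x=\|x^*_H\|_1/r_x$. All entries in $H$ exceed $2\vartheta$, so $\alpha_x\le2a_x$. Also $|H|\le s$, so $\alpha_x^2\le4a_x$. The dual side is identical. Thus $\alpha=\alpha_x+\alpha_y$ satisfies $\alpha\le2a_\ell$ and $\alpha^2\le8a_\ell$.

In the next epoch the radii are halved. In its coordinates, $m(z^*)\le2(\sigma_\ell+\alpha)$ and $|z_S^*|^2\le4a_\ell$. Using $\sigma_\ell\le4$,

$$\Psi_{\ell+1}\le8a_\ell+2\sigma_\ell+2\alpha+8\sigma_\ell^2+8\alpha^2\le76a_\ell+34\sigma_\ell.\qquad∎$$

### A.4 Convergence and Number of Lines

*Proof of Theorem 4.2.* Lemma A.1 and convexity of $D$ give

$$\mathbb E\mathcal G(\bar x^\ell,\bar y^\ell)\le2\lambda\Delta_\ell\,\mathbb E\Psi_\ell,\qquad\mathbb Ea_\ell\le4\lambda\,\mathbb E\Psi_\ell.$$

Lemma A.2 then gives $\mathbb E\Psi_{\ell+1}\le\frac12\mathbb E\Psi_\ell+34\sigma_\ell$. In epoch 0, the set $S$ is empty and $\|z^*\|_1\le\sqrt2|z^*|\le\sqrt2$. So $\Psi_0\le4$. Summing the recursion and using (7),

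$$\sum_{\ell\ge0}\mathbb E\Psi_\ell\le2(4+34\cdot8)=552.$$

This proves part 1.

For part 2, the two anchor products cost $O(ns+dk)$. Apart from (4), each inner step costs $O(N)$, and so does the rounding.

For part 3, we have $\sum_\ell\mathbb Ea_\ell\le3$. By Lemma A.2, all anchors together involve at most $4s$ distinct columns and $4k$ distinct rows in expectation. Every other line is read through a sample outside the current anchor. By (3) and Lemma A.1, the expected number of such samples is at most $4T\sum_\ell\mathbb E\Psi_\ell\le2208\,T$.

For part 4, the finite sums imply $a_\ell\to0$ and $\Psi_\ell\to0$ almost surely. The first limit eventually excludes spurious anchor indices. A missing index $j\in\operatorname{supp}x^*$ would force $\Psi_\ell\ge|x_j^*|/r_x$, and $r_x\to0$. So the second limit eventually excludes missing indices. The dual side is the same. ∎

*Proof of Corollary 4.3.* Here $\mathcal G(0,0)\le P(0)=\frac12$, so we may take $\Delta_0=1$. Since $Ax^*\in\partial h(y^*)$, strong convexity of $h$ gives

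$$P(x)\le\mathcal L(x,y^*)+\|A(x-x^*)\|^2/(2\gamma).$$

With $\|A\|_2^2\le nR$, this yields $P(x)-P(x^*)\le(1+\kappa)\mathcal G(x,y)$.

It remains to solve (4). Introduce scalar upper bounds for $m(z)$ and $\|z-w_t\|_1$, and split each coordinate at its $O(1)$ breakpoints. All functions involved are convex, so this splitting is exact. The result is a separable convex quadratic program with $O(N)$ interval-constrained variables and at most three linear coupling constraints. Megiddo and Tamir [21] solve such programs, with their multipliers, in linear time for any fixed number of coupling constraints. The multipliers give $\xi_t$ coordinate by coordinate. ∎

### A.5 Hiding a Sparse Optimum

Fix $\theta,\nu,\mu>0$ and an integer $b\le s$. Let $J\subseteq[d]$ have size $s$, let $x^*=\mathbf 1_J/s$, and let $c\in\mathbb R^d$. Define

$$\psi(x)=\sum_j(x_j-\theta)_+,\qquad\psi_J(x)=\max_{U\subseteq[d]:\,|U\cap J|\le b}\ \sum_{j\in U}(x_j-\theta).$$

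On the probability simplex, put

$$g_0(x)=\tfrac\mu2\|x\|^2+\nu\big(\psi(x)-b/s\big)_+,$$

$$g_{J,c}(x)=\tfrac\mu2\|x\|^2+\max\Big\{0,\ \nu\big(\psi_J(x)-b/s\big),\ \langle c+\mu x^*,x^*-x\rangle\Big\}.$$

Both functions are $+\infty$ elsewhere, and both are $\mu$-strongly convex. Write $\underline x_j=\min\{x_j,\theta\}$.

**Lemma A.3.** *We have $-c\in\partial g_{J,c}(x^*)$. Suppose further that $c=\delta\mathbf 1+\zeta$ with all $\zeta_j\ge-\nu$. Then $g_{J,c}=g_0$ in a neighborhood of every point $x$ of the simplex that satisfies*

$$|\{j\in J:x_j\ge\theta\}|\le b,\tag{H1}$$

$$\langle c,x^*\rangle+\mu/s+\nu b/s-\langle\zeta,\underline x\rangle<\delta.\tag{H2}$$

*Proof.* Since $\psi_J(x^*)\le b/s$, the third term of the maximum is active at $x^*$. This gives the subgradient $\mu x^*-(c+\mu x^*)=-c$.

Under (H1), the set $U=\{j:x'_j>\theta\}$ is admissible for all $x'$ near $x$. So $\psi_J=\psi$ near $x$.

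The vector $x-\underline x$ is nonnegative and has sum $\psi(x)$. Hence $\langle c,x\rangle\ge\delta+\langle\zeta,\underline x\rangle-\nu\psi(x)$. With (H2), this gives

$$\langle c+\mu x^*,x^*-x\rangle\le\langle c,x^*\rangle+\mu/s-\langle c,x\rangle<\nu\big(\psi(x)-b/s\big).$$

By continuity, the third term is inactive near $x$. ∎

We use two consequences.

**Simulation.** Suppose that a proximal call to the functions of type $g_0$ returns a point near which they agree with the true functions. A local minimizer of a strongly convex function is its unique minimizer. So the true oracle returns the same answer.

**Failure.** We may assume that the output $x$ lies in the simplex, because projection only reduces its error. If $\|x-x^*\|^2\le1/(8s)$, then at least $s/2$ indices in $J$ have $x_j\ge1/(2s)$. When $\theta\le1/(2s)$ and $b<s/2$, an output that satisfies (H1) therefore misses this accuracy.

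### A.6 The Matching Lower Bound

*Proof of Theorem 4.4.* Fix the algorithm's random seed and let $n$ be large. Put

$$\chi=1/\Gamma,\qquad\delta=5\chi,\qquad\theta=n^{-1/2},\qquad Q=10^{-5}\Gamma^2\ln n.$$

Take $M=1$, $\mu=\chi s$ and $\gamma=\chi k$.

**The instance.** Fix $s$ disjoint blocks of $\lfloor n/s\rfloor$ columns. Let $J$ contain one independent uniform element of each block. Choose a set $I$ of $k$ rows in the same way. We call these lines *planted*.

Set $A_{ij}=0$ on $I\times J$. The other entries are independent signs. Their mean is $\delta$ on $I\times J^c$, $-\delta$ on $I^c\times J$, and $0$ elsewhere.

Let $x^*=\mathbf 1_J/s$ and $y^*=\mathbf 1_I/k$. Take $g=g_{J,c}$ with $c=A^\top y^*$ and $\nu=\max\{\delta,2\sqrt{\ln n/k}\}$. Define $h$ symmetrically from $I$ and $-Ax^*$. By Lemma A.3, $(x^*,y^*)$ is the saddle point.

The hypotheses on $b$ give $\nu b/s\le\chi$, and likewise on the dual side. Since $\mathcal E(0,0)=2\chi$, success requires $\|x-x^*\|^2\le1/(8s)$.

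Run the algorithm with the true matrix but with the fixed functions $g_0,h_0$. It suffices to show that, with probability $1-o(1)$, Lemma A.3 applies on both sides to every oracle answer and to the output. These points are functions of the transcript of lines read, and there are at most $2n^{b/4}$ of them.

**The posterior stays spread out.** For each unread row $i$ and unread column $j$, define

$$W_i=\prod_{j'\text{ read}}(1+\delta A_{ij'}),\qquad W'_j=\prod_{i'\text{ read}}(1-\delta A_{i'j}).$$

If $(I,J)$ avoids the lines read, the likelihood of the transcript is proportional to $\prod_{i\in I}W_i\prod_{j\in J}W_j'$. Condition on the transcript and on no planted line having been read. The planted indices are then independent. Within its block, each has probabilities proportional to these weights.

Given $(I,J)$, every entry that enters $W_i$ is fresh when it is revealed, and its mean is at most $\delta$ in magnitude. Apply the maximal Azuma inequality and a union bound over the $2n$ lines. With probability at least $1-4/n$, all the centered sums of these entries stay within $2\sqrt{Q\ln n}$ at all times.

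For $|a|\le1$ we have $|\ln(1+\delta a)-\delta a|\le\delta^2$. On the above event, therefore,

$$|\ln W_i|,\ |\ln W_j'|\le2\delta\sqrt{Q\ln n}+2Q\delta^2\le0.05\ln n.$$

Call a transcript *regular* if all its weights have logarithms at most $0.05\ln n$ in magnitude. Every block retains at least $n^{0.9}/4$ unread lines. Given a regular transcript with no planted line read, each unread line is thus planted with probability at most $4n^{-0.8}$.

The probability of ever reading a planted line, or of reaching an irregular transcript, is consequently at most $4Qn^{-0.8}+4/n=o(1)$.

**Checking (H1).** Condition on a regular final transcript and on no planted line having been read. Fix one of the points $x$. At most $n^{1/2}$ of its coordinates reach $\theta$. The number of these that lie in $J$ is a sum of independent indicators with total mean at most $4n^{-0.3}\le n^{-1/4}$. So (H1) fails with probability at most $n^{-(b+1)/4}$.

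**Checking (H2).** Condition also on $(I,J)$, and let $\zeta=c-\delta\mathbf 1$. The columns that are read or planted contribute at most $2(Q+s)\theta\le\chi$ to $-\langle\zeta,\underline x\rangle$.

For every other column, $\zeta_j$ is an average of $k$ unread centered entries. Since $\|\underline x\|^2\le\theta$, Hoeffding's inequality shows that these columns contribute more than $\chi$ with probability at most

$$e^{-\chi^2/(2\theta)}\le e^{-n^{0.3}/2}.$$

Outside this event, the left side of (H2) is at most $0+\chi+\chi+2\chi<\delta$.

**Conclusion.** A union bound over all points and both sides gives failure probability at most

$$4n^{b/4}\big(n^{-(b+1)/4}+e^{-n^{0.3}/2}\big)=o(1),$$

because $b\le n^{0.1}$.

Finally, Lemma A.3 needs $\zeta_j\ge-\nu$ for all $j$. On $J$ we have $\zeta_j=-\delta\ge-\nu$. For each $j\notin J$, Hoeffding's inequality bounds the unconditional probability of failure by $e^{-k\nu^2/2}\le n^{-2}$. The same holds on the dual side, and a last union bound completes the proof. ∎

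### A.7 Information Versus Computation

*Proof of Theorem 4.5.* Put

$$\chi=1/\Gamma,\qquad\nu=\delta=8\chi,\qquad\theta=16/d,\qquad b=\lfloor s/4\rfloor.$$

Choose a uniform $s$-set $J$ and a uniform row $i^*$. Set $c_j=\chi$ on $J$, and let the other $c_j$ be independent Bernoulli variables with mean $\delta$. Take

$$A=\mathbf 1\mathbf 1^\top-e_{i^*}c^\top,\qquad g=\frac\chi n\,g_{J,c},$$

where $g_{J,c}$ is built with modulus $\chi s$.

The smooth hinge loss equals $\frac12(1-z)^2$ for $z\in[0,1]$. On the simplex, therefore,

$$P(x)=\frac1{2n}\langle c,x\rangle^2+\frac\chi n\,g_{J,c}(x).$$

Since $\langle c,x^*\rangle=\chi$, Lemma A.3 shows that $x^*=\mathbf 1_J/s$ is optimal. Row $i^*$ is the only support vector. The parameters $\mu=\chi^2s/n$, $\gamma=n$ and $M=k=1$ give the required $\Gamma$.

Fix the algorithm's seed, and run it on the all-ones matrix with the regularizer $\frac\chi ng_0$. Its queries and output are then independent of $(J,i^*,c)$. A fixed entry of $A$ differs from 1 with probability at most $(\delta+s/d)/n\le9/(n\Gamma)$. So all entry answers are correct except with probability $0.09$.

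Now fix an oracle answer or the output $x$. At most $d/16$ of its coordinates reach $\theta$. By Hoeffding's inequality for sampling without replacement, (H1) fails with probability at most $e^{-2s(3/16)^2}\le e^{-s/15}$.

For (H2), it suffices that $-\langle\zeta,\underline x\rangle<\delta/2$. The indices in $J$ contribute at most $\delta s\theta\le\delta/4$. For the other indices, the variables $X_j=c_j\underline x_j$ are independent and nonnegative, with $\sum_j\mathbb EX_j^2\le\delta\theta$. The lower-tail bound for such sums gives

$$\Pr\Big[\sum_j(\mathbb EX_j-X_j)\ge\frac\delta4\Big]\le\exp\Big(-\frac{(\delta/4)^2}{2\delta\theta}\Big)=e^{-d/(64\Gamma)}\le e^{-s/8}.$$

The condition $\zeta_j\ge-\nu$ always holds. The success probability is therefore at most

$$0.09+2(e^{s/20}+1)e^{-s/15}\le0.1.\qquad∎$$

*Proof of Proposition 4.6.* Consider the sets $J$ of at most $s$ columns that support a point of $\operatorname{dom}g$, and the sets $I$ of at most $k$ rows that support a point of $\operatorname{dom}h$. Let $V(J,I)$ be the value of (1) restricted to these supports. Since $h$ is known, one proximal call computes this value from $A_{I,J}$.

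Following [17], form a matrix indexed by these sets. Its entries are the pairs $(V(J,I),|J|-|I|)$, ordered lexicographically.

Let $J^*,I^*$ be the true supports. Strong convexity gives $V(J,I^*)\ge V(J^*,I^*)$, with strict inequality unless $J\supseteq J^*$. For $J\supsetneq J^*$, the second component is strictly larger. The symmetric statements hold for $I$. Hence $(J^*,I^*)$ is a strict saddle point of this matrix.

The subroutine of [17, Section 4] finds the strict saddle point of a matrix with $K$ lines, with high probability, by comparing entries in $O(\log^2K)$ of those lines. Here $K=N^{O(s+k)}$, and each line is determined by at most $s+k$ lines of $A$. Solving (1) on $(J^*,I^*)$ then gives the solution. ∎
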